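# First order finite element approximation of control problems with constraints on the gradient or the stress

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed control problems in two and three dimensions with an $L^2$ cost, no control bounds, and a pointwise bound on the gradient or the von Mises stress. The bound is imposed on finitely many averages formed with a nonnegative band-limited weight. For quadratic elements and symmetric elliptic systems on smooth domains we prove an $O(h)$ error bound for control and state, provided that the constraint is inactive near the boundary. On a square or cube this proviso is unnecessary for the Poisson equation and for elasticity with sliding supports, and there we also obtain $O(\tau^{1/2}+h)$ for the heat equation. For the Poisson equation in three dimensions, first order is optimal up to logarithms, both on quasi-uniform meshes and among all control spaces fixed in advance. This follows from an example with smooth data and a discontinuous optimal control.

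**Mathematics Subject Classification (2020):** 49M25, 49N60, 65N30, 65M60

**Keywords:** Optimal control, gradient constraints, stress constraints, optimal error estimates

## 1 Introduction

A workpiece that is cooled or loaded is damaged if its stresses become too large at any point. This leads to control problems with pointwise bounds on first derivatives of the state. Deckelnick, Günther and Hinze [7] analyzed a scalar stationary model with bounded controls and obtained the error bound $Ch^{1/2}|\log h|^{1/2}$. Their test problem converges with order $1/2$, but its control inherits a jump from a discontinuous source term. It is therefore natural to ask which order is attainable for the problem itself, and whether it persists for stress constraints and for time dependent cooling.

We consider problems without control bounds. For a discretization with quadratic elements and $O(h^{-d})$ convex constraints we prove

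$$\|u-u_h\|+\|y-y_h\|\le Ch .$$

Theorem 4.1 gives this estimate for symmetric elliptic systems on smooth domains, including elasticity with a von Mises bound, if the constraint is inactive near the boundary. That condition always holds for the Poisson equation on a planar domain with positive boundary curvature. On a square or cube it can be dropped for the Poisson equation and for elasticity with sliding supports (Theorem 5.2). There we also obtain the order $\tau^{1/2}+h$ for the heat equation with a gradient bound at every point of space and time (Theorem 5.3).

Theorem 6.1 is a converse for the Poisson equation in three dimensions. For a suitable smooth target, piecewise polynomials of any fixed degree on quasi-uniform meshes approximate the control no better than $h|\log h|^{-3/2}$. Moreover, no space of dimension $n$ approximates the controls for all rotations and small translations of this target better than $n^{-1/3}$, up to logarithms. Meshes adapted to the individual solution are not covered by these lower bounds.

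As in [7], we constrain averages of the gradient and use variational discretization [11]. The new ingredient is the choice of averages. Their weights are nonnegative, so the exact state is admissible. They are also band-limited, so every admissible discrete state has a mollification that satisfies the original constraint, exactly on the cube and up to negligible terms near an interior active set. No maximum norm estimate for the finite element method is needed. The facts about band-limited functions that we use, Poisson summation and Bernstein's inequality, are classical.

We turn to earlier work. Optimality conditions with measure valued multipliers are due to Casas and Fernández [5]. Error estimates with an $L^r$ cost, $r>d$, are given in [10, 14], and [8] is a survey with a further estimate. The orders in these papers do not exceed $1/2$. A nonconforming method is analyzed in [15]. Brenner, Sung and Wollner [2] reach first order for a one-dimensional problem and ask about higher dimensions. Ludovici and Wollner [12] treat parabolic problems with constraints on spatial mean values of the gradient. For bounds on the state itself, Casas, Mateos and Vexler [6] proved $H^1$ regularity of the control and almost first order convergence.

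Our auxiliary regularity results use difference quotients as in Frehse [9] and the resolvent argument of Brézis and Stampacchia [3]. The example is modelled on Lebesgue's spine from potential theory. Discontinuous second derivatives in a different fourth order inequality were found in [4].

## 2 Mathematical setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain. States and controls take values in $\mathbb R^m$, which we suppress in the notation. The product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$.

Let $\mathcal A$ be a second order operator in divergence form with smooth coefficients, whose bilinear form $a$ is symmetric and coercive on $H_0^1(\Omega)$. The solution operator $G$ of the Dirichlet problem is self-adjoint on $L^2(\Omega)$ and maps $H^s(\Omega)$ boundedly into $H^{s+2}(\Omega)$ for $s\ge0$. We put $Y=H^2(\Omega)\cap H^1_0(\Omega)$ and $Dz=B\nabla z$, where $B$ is a constant linear map into a Euclidean space.

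The choice $m=1$, $D=\nabla$ gives the constraint of [7]. If $\mathcal A$ is the Lamé operator and $Dz$ is the appropriate multiple of the trace-free part of $\nabla z+\nabla z^T$, then $|Dz|$ is the von Mises stress.

For $\alpha,\delta>0$ and $y_0\in L^2(\Omega)$ we consider

$$\min_{u\in L^2(\Omega)}J(u)=\tfrac12\|y-y_0\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to } y=Gu,\ \ |Dy|\le\delta\text{ a.e.}\tag{2.1}$$

This strongly convex problem has a unique solution $u$. With $\Lambda(z):=-\alpha(u,\mathcal Az)-(y-y_0,z)$, it is characterized by feasibility and

$$\Lambda(z)\le\Lambda(y)\qquad\text{for all } z\in Y \text{ with } |Dz|\le\delta .\tag{2.2}$$

In Sections 3 and 4 we assume that the constraint is inactive near the boundary:

**(H)** There are a compact set $E\subset\Omega$ and $\delta'<\delta$ such that $|Dy|\le\delta'$ a.e. in $\Omega\setminus E$.

**Lemma 2.1.** *Assume (H). Then $u\in H_0^1(\Omega)$, $y\in H^3(\Omega)\subset C^1(\bar\Omega)$ and $|\Lambda(z)|\le C\|z\|_{H^1}$ on $Y$. There is a vector measure $\boldsymbol\mu$ supported in $E$ with*

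$$\Lambda(z)=\int Dz\cdot d\boldsymbol\mu\quad\forall z\in Y\cap C^1(\bar\Omega),\qquad \Lambda(y)=\delta\|\boldsymbol\mu\|_{\mathcal M}.\tag{2.3}$$

*Proof.* Let $\eta\in C_c^\infty(\Omega)$ equal one near $E$. For small $s>0$ put $Lz=s^{-1}\big((\eta z)(\cdot+se_i)-\eta z\big)$ and $v=Ly$.

The function $y-\epsilon L^*v$ is feasible for small $\epsilon=\epsilon(s)>0$. Near $E$ it is a convex combination of translates of $y$. Outside $E$ we use (H) and the boundedness of $DL^*v$, which follows from $y,Dy\in L^\infty$. Hence (2.2) gives

$$\alpha(\mathcal Ay,\mathcal AL^*v)\le(y_0-y,L^*v)\le C\|v\|_{H^1}.$$

The commutators of $\mathcal A$ with $L$ and $L^*$ are bounded from $H^2$ to $L^2$, uniformly in $s$. Thus $\|\mathcal Av\|^2\le C\|v\|_{H^2}$, and so $\|v\|_{H^2}\le C$. Since $\eta$ can be taken equal to one on any compact set, $u\in H^1_{loc}(\Omega)$.

If $z\in Y\cap C^1(\bar\Omega)$, then $y\pm\epsilon(1-\eta)z$ is feasible for small $\epsilon$. By density,

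$$\Lambda(z)=\Lambda(\eta z)\qquad\forall z\in Y.\tag{2.4}$$

Integration by parts now gives $|\Lambda(z)|\le C\|z\|_{H^1}$. By the Lax–Milgram lemma there is $\tilde u\in H_0^1(\Omega)$ with $(\tilde u,\mathcal Az)=(u,\mathcal Az)$ for all $z\in Y$. Hence $u=\tilde u$ and $y\in H^3(\Omega)$.

By (2.2), $|\Lambda(z)|\le\delta^{-1}\Lambda(y)\|Dz\|_{L^\infty}$ on $Y\cap C^1(\bar\Omega)$. The Hahn–Banach theorem provides a representing measure with

$$\delta\|\boldsymbol\mu\|_{\mathcal M}\le\Lambda(y)=\int Dy\cdot d\boldsymbol\mu\le\int|Dy|\,d|\boldsymbol\mu|\le\delta\|\boldsymbol\mu\|_{\mathcal M}.$$

Equality holds throughout, so $\boldsymbol\mu$ is concentrated on $\{|Dy|=\delta\}\subset E$. ∎

**Lemma 2.2.** *Let $d=2$, $m=1$, $\mathcal A=-\Delta$ and $D=\nabla$. If $\partial\Omega$ has positive curvature $\kappa$, then (H) holds for all data.*

*Proof.* Let $z=(I-s\Delta)^{-1}y$ and $\psi=|\nabla z|^2$. Then $z\in W^{3,q}(\Omega)$ for all $q<\infty$, and

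$$s\Delta\psi\ge2\nabla z\cdot\nabla(z-y)\ge\psi-\delta^2 .$$

On $\partial\Omega$ we have $z=\Delta z=0$, so that $\partial_\nu\psi=-2\kappa\psi\le0$. Testing with $(\psi-\delta^2)_+$ shows that $z$ is feasible.

The function $v=-\Delta z=(y-z)/s\in Y$ satisfies $v-s\Delta v=u$, and (2.2) gives $\alpha\|\nabla v\|^2\le(y_0-y,v)$. Letting $s\to0$ we obtain $u\in H_0^1(\Omega)$ and $y\in C^1(\bar\Omega)$.

It remains to exclude $|\nabla y(x_0)|=\delta$ for $x_0\in\partial\Omega$. Let $\mathsf d$ be the distance to $\partial\Omega$. For one choice of sign, $\phi=\delta\mathsf d\pm y\ge0$ would vanish at $x_0$ together with its gradient. Near the boundary, $-\Delta\phi\ge c-|u|$ with $c>0$.

Let $B_s\subset\Omega$ be the disc of small radius $s$ tangent at $x_0$, and let $\mathcal P$ be its Poisson kernel. Comparison with the solution of $-\Delta\phi_1=c-|u|$ in $H_0^1(B_s)$ gives

$$0\ge\int_{B_s}\mathcal P(x,x_0)(c-|u|)\,dx\ge\frac{cs}2-Cs\,\|u/\mathsf d\|_{L^2(B_s)},$$

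because $\mathcal P(x,x_0)\le C/\mathsf d(x)$. By Hardy's inequality the last norm tends to zero with $s$, a contradiction. ∎

## 3 Finite element discretization

Let $k\in\{1,2\}$ and $0<h\le1$. Let $X_h\subset H_0^1(\Omega)$ be a finite element space with

$$\inf_{z_h\in X_h}\|z-z_h\|_{H^1}\le Ch^i\|z\|_{H^{i+1}},\qquad z\in H^{i+1}(\Omega)\cap H_0^1(\Omega),\quad 1\le i\le k.\tag{3.1}$$

Curved Lagrange elements of degree $k$ on regular meshes are an example [1]. The Galerkin solution operator $G_h$ is self-adjoint, and the Aubin–Nitsche argument gives

$$\|(G-G_h)v\|\le c_1h^2\|v\|,\qquad\|(G-G_h)v\|\le Ch^{k+1}\|v\|_{H^1}.\tag{3.2}$$

Fix a radial Schwartz function $\varphi\ge0$ with $\int\varphi=1$ and $\operatorname{supp}\hat\varphi\subset B_\pi(0)$. One can take $\varphi=\psi^2$ with $\psi$ real and radial, $\|\psi\|_{L^2}=1$ and $\hat\psi\in C_c^\infty(B_{\pi/2}(0))$. For $H>0$ and $j\in\mathbb Z^d$ let $\varphi_j(x)=H^{-d}\varphi(x/H-j)$. For $z\in L^2(\Omega)$, extended by zero, define

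$$M_jz=-B\int_{\mathbb R^d}z\otimes\nabla\varphi_j,\qquad Sz=\varphi_0*\varphi_0*z .\tag{3.3}$$

If $z\in H_0^1(\Omega)$, then $M_jz=\int\varphi_jDz$. In particular, $|Dz|\le\delta$ implies $|M_jz|\le\delta$.

**Lemma 3.1.** *We have $H^d\sum_j\varphi_j=1$ and $D(Sz)=H^d\sum_j\varphi_j\,M_jz$.*

*Proof.* The Fourier transforms of $s\mapsto\varphi(x-s)$ and $s\mapsto\varphi(x-s)\varphi(x'-s)$ are supported in $B_{2\pi}(0)$. By Poisson summation, their sums over $\mathbb Z^d$ equal their integrals. This gives the first identity and

$$H^d\sum_j\varphi_j(x)\varphi_j(x')=(\varphi_0*\varphi_0)(x-x').$$

Differentiating in $x'$ and integrating against $z$ gives the second. ∎

The discrete problem is

$$\begin{gathered}\min_{u\in L^2(\Omega)}J_h(u)=\tfrac12\|y_h-y_0\|^2+\tfrac\alpha2\|u\|^2\\ \text{subject to } y_h=G_hu\ \text{ and }\ |M_jy_h|\le\delta\ \text{ whenever } Hj\in\bar\Omega .\end{gathered}\tag{3.4}$$

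It has a unique solution $u_h$, which lies in $X_h$. The scheme does not require knowledge of $E$.

**Remark 3.2.** For fixed $\epsilon>0$, the weights may be cut off smoothly at distance $H^{1-\epsilon}$ from their centres. This changes $M_jz$ by at most $CH^2\|z\|$. Each of the two discrete solutions, multiplied by $1-CH^2$, is then feasible for the other problem. Adding the two variational inequalities shows that they differ by $O(H)$.

For the analysis, fix an open set $\omega$ with $E\subset\omega\Subset\Omega$, and $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near $\bar\omega$. Put $I=\{j:Hj\in\omega\}$. For a family of vectors $\mathbf c=(\mathbf c_j)_{j\in I}$ let

$$g[\mathbf c]=\sum_{j\in I}D^*(\varphi_j\mathbf c_j),\qquad\text{so that}\qquad(g[\mathbf c],z)=\sum_{j\in I}\mathbf c_j\cdot M_jz .$$

We approximate the multiplier by $\boldsymbol\mu_j=H^d\int\varphi_j\,d\boldsymbol\mu$ and $\tilde g=g[(\boldsymbol\mu_j)_{j\in I}]$. Lemma 3.1 gives $\sum_j|\boldsymbol\mu_j|\le\|\boldsymbol\mu\|_{\mathcal M}$.

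**Lemma 3.3.** *For $H\le1$,*

$$\|\tilde g\|\le CH^{-1},\qquad\|\alpha u+G(y-y_0+\tilde g)\|\le CH,\qquad(\tilde g,y)\ge\delta\|\boldsymbol\mu\|_{\mathcal M}-CH^2 .$$

*Proof.* By Lemma 3.1, $\sum_{j\in\mathbb Z^d}\boldsymbol\mu_j\cdot M_jz=\int D(Sz)\cdot d\boldsymbol\mu$. Since $\varphi$ decays rapidly and $\boldsymbol\mu$ is supported in $E$, the indices $j\notin I$ on the left and the part $(1-\eta)z$ on the right contribute $O(H^2)\|z\|$. Hence

$$(\tilde g,z)=\Lambda\big(\eta S(\eta z)\big)+O(H^2)\|z\| .$$

Lemma 2.1 and $\|S(\eta z)\|_{H^1}\le CH^{-1}\|z\|$ give the first bound.

For $z\in Y$ we have $\Lambda(z)=\Lambda(\eta^2z)$ by (2.4). Since $\varphi$ is even,

$$|(\tilde g,z)-\Lambda(z)|\le C\|S(\eta z)-\eta z\|_{H^1}+CH^2\|z\|\le CH^i\|z\|_{H^{i+1}},\qquad i=1,2 .$$

The second bound follows with $i=1$ and $z=Gv$, because $\Lambda(Gv)=-(\alpha u+G(y-y_0),v)$. The third follows with $i=2$, $z=y$ and (2.3). ∎

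**Lemma 3.4.** *There is $\gamma_0\ge1$, depending only on $\Omega$, $\mathcal A$ and $c_1$, with the following property. If $H\ge\gamma_0h$, $H$ is sufficiently small and $\sum_{j\in I}|\mathbf c_j|\le C$, then $g=g[\mathbf c]$ satisfies*

$$\|g\|\le CH^{-2}\|G_hg\|+CH .$$

*Proof.* Let $\|\cdot\|_*$ be the norm of $L^2(\mathbb R^d)$. Rapid decay gives $\|(1-\eta)g\|_*\le CH$. The spectrum of $g$ lies in $B_{\pi/H}(0)$, so

$$\|\mathcal A(\eta g)\|\le(c_2H^{-2}+CH^{-1})\|g\|_* ,$$

where $c_2$ depends only on $\mathcal A$. Since $\|g\|_*^2=(Gg,\mathcal A(\eta g))+\int_{\mathbb R^d}(1-\eta)|g|^2$, we obtain for small $H$

$$\|g\|_*\le2c_2H^{-2}\|Gg\|+CH\le2c_2H^{-2}\big(\|G_hg\|+c_1h^2\|g\|_*\big)+CH .$$

The term containing $c_1$ can be absorbed if $\gamma_0^2\ge4c_1c_2$. ∎

## 4 Error analysis

**Theorem 4.1.** *Assume (H) and (3.1). Fix $\gamma\ge\gamma_0$ and let $H=\gamma h^{(k+1)/3}$. Then there is $h_0>0$ such that the solutions of (2.1) and (3.4) satisfy*

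$$\|u-u_h\|+\|y-y_h\|\le Ch^{(k+1)/3},\qquad0<h\le h_0 .$$

*The order is thus $1$ for quadratic elements and $2/3$ for linear elements.*

*Proof.* We first let $u_h$ denote the solution of (3.4) with only the constraints $j\in I$ retained. The control $0$ is strictly feasible, so there are multipliers $\mathbf m=(\mathbf m_j)_{j\in I}$ with

$$\alpha u_h+G_h\big(y_h-y_0+g[\mathbf m]\big)=0,\qquad\mathbf m_j\cdot M_jy_h=\delta|\mathbf m_j| .\tag{4.1}$$

Testing with $u_h$ gives $\delta\sum_I|\mathbf m_j|\le(y_0-y_h,y_h)\le\|y_0\|^2/4$.

Put $e=u_h-u$, $g=g[\mathbf m]-\tilde g$ and $\zeta=(G-G_h)u$. Lemma 2.1 and (3.2) yield

$$G_he=y_h-y+\zeta,\qquad\|\zeta\|\le Ch^{k+1}\le CH^3 .\tag{4.2}$$

Equation (4.1) can be written as

$$\alpha e+G_h(y_h-y+g)=\xi,\qquad\xi:=-\alpha u-G_h(y-y_0+\tilde g).\tag{4.3}$$

By Lemma 3.3 and (3.2), $\|\xi\|\le CH+Ch^2H^{-1}\le CH$. Hence $\|G_hg\|\le C(\|e\|+H)$, and Lemma 3.4 gives

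$$\|g\|\le CH^{-2}(\|e\|+H).\tag{4.4}$$

Since $|M_jy|\le\delta$, the second relation in (4.1) implies $(g[\mathbf m],y_h-y)\ge0$. The discrete constraints imply $(\tilde g,y_h)\le\delta\|\boldsymbol\mu\|_{\mathcal M}$. With Lemma 3.3 we conclude that

$$(g,y_h-y)\ge-CH^2 .\tag{4.5}$$

We now test (4.3) with $e$ and use (4.2), (4.4) and (4.5):

$$\alpha\|e\|^2+\|y_h-y\|^2=(\xi,e)-(y_h-y+g,\zeta)-(g,y_h-y)\le CH(\|e\|+H).$$

Therefore $\|e\|+\|y_h-y\|\le CH$.

It remains to check the omitted constraints. Write $y_h=y+Ge+w$ with $w=(G_h-G)e-\zeta$, so that $\|w\|\le CH^3$. For $j\notin I$, (H) and the decay of $\varphi$ give $|M_jy|\le\delta'+CH$. Since $H^2(\Omega)\subset W^{1,6}(\Omega)$,

$$\begin{aligned}|M_jy_h|&\le\delta'+CH+C\|\varphi_j\|_{L^{6/5}}\|e\|+C\|\nabla\varphi_j\|\,\|w\|\\&\le\delta'+C\big(H+H^{1-d/6}+H^{2-d/2}\big)<\delta\end{aligned}$$

for small $h$. Thus $u_h$ solves (3.4). ∎

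## 5 The cube and the heat equation

On $\Omega=(0,1)^d$, reflection allows us to dispense with (H). We consider two cases.

- **(a)** $\mathcal A=-\Delta$ on $V=H_0^1(\Omega)$, with $m=1$ and $D=\nabla$. Functions are extended by odd reflection in the faces.
- **(b)** $\mathcal A$ is the Lamé operator with constant positive coefficients on $V=\{z\in H^1(\Omega)^d:z\cdot\nu=0\text{ on }\partial\Omega\}$, which describes sliding supports, and $|Dz|$ is the von Mises stress. The normal component is reflected oddly and the other components evenly.

In both cases the extension is $2$-periodic with mean zero, and $|Dz|$ is reflected evenly. We define $M_j$ and $S$ by (3.3) using this extension. Let $|z|_s$ be its periodic Sobolev norm, with Fourier weights $|\pi l|^s$, $l\in\mathbb Z^d$, normalized so that $|z|_0=\|z\|$. The operator $\mathcal A$ is a Fourier multiplier with $|\mathcal Az|_s\simeq|z|_{s+2}$.

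Let $X_h\subset V$ consist of continuous quadratic elements on a shape-regular triangulation. Let $\mathcal A_h$ be the Galerkin operator, $R_h$ the Ritz projection and $P_h$ the $L^2$ projection. Interpolation and duality give, for integers $-1\le s\le1\le r\le3$,

$$|z-R_hz|_s\le Ch^{r-s}|z|_r,\qquad|z-P_hz|_{-1}+h\|z-P_hz\|\le Ch^2|z|_1 .\tag{5.1}$$

We take $h$ small and $1/H\in\mathbb N$ with $\gamma h\le H\le2\gamma h$. Put

$$C_h=\{v\in X_h:|M_jv|\le\delta\text{ for } Hj\in\bar\Omega\}.$$

By symmetry these bounds then hold for all $j$, so Lemma 3.1 shows that

$$v\in C_h\quad\Longrightarrow\quad|D(Sv)|\le\delta\ \text{ everywhere}.\tag{5.2}$$

**Lemma 5.1.** *Let $\gamma$ be sufficiently large, depending only on $\mathcal A$, $\varphi$ and the shape regularity. Then*

$$\|\mathcal ASv\|\le\|\mathcal A_hv\|,\qquad\|Sv-v\|\le Ch^2\|\mathcal A_hv\|\qquad\forall v\in X_h .\tag{5.3}$$

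*There is also a linear map $F:V\to X_h$ with $M_jF=M_j$, $SF=S$ and*

$$|Fz-z|_s\le Ch^{r-s}|z|_r,\qquad|\mathcal A_hFz-\mathcal Az|_{-1}+h\|\mathcal A_hFz-\mathcal Az\|\le Ch^2|z|_3,\tag{5.4}$$

*where $s,r$ are as in (5.1).*

*Proof.* For $\phi\in L^2(\Omega)$ we have $(\mathcal ASv,\phi)=a(v,S\phi)=(\mathcal A_hv,R_hS\phi)$. By (5.1),

$$\|R_hw\|^2=\|w\|^2+2(w,R_hw-w)+\|R_hw-w\|^2\le\|w\|^2+Ch^2|w|_1^2 .$$

The function $\hat\varphi$ has compact support, has modulus less than one away from the origin, and has a nondegenerate maximum at the origin. Hence $\hat\varphi(\xi)^4(1+c|\xi|^2)\le1$ for some $c>0$. As $S$ has the symbol $\hat\varphi(\pi Hl)^2$, we get $\|R_hS\phi\|\le\|\phi\|$ for large $\gamma$. This proves the first bound in (5.3). For the second, write $v=R_hz$ with $z=G\mathcal A_hv$, and use (5.1) and $\|Sz-z\|\le CH^2|z|_2$.

Let $\Pi$ be the projection onto the modes $|l|\le1/H$, so that $M_j\Pi=M_j$ and $S\Pi=S$. On the range of $\Pi$,

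$$\|w-R_hw\|\le C(h/H)\|w\|\le\tfrac12\|w\| .$$

Thus there is a unique $w$ in this range with $\Pi R_hw=\Pi(z-R_hz)$. It satisfies $|w|_i\le Ch^{r-i}|z|_r$ for $0\le i\le3$.

Set $Fz=R_h(z+w)$. Then $\Pi F=\Pi$, and the first bound in (5.4) holds for $s=0,1$. For $s=-1$ it follows from $\Pi(Fz-z)=0$. The second bound follows from $\mathcal A_hFz=P_h\mathcal A(z+w)$ and (5.1). ∎

**Theorem 5.2.** *In cases (a) and (b), with $\gamma$ fixed as in Lemma 5.1, the solutions of (2.1) and (3.4) satisfy*

$$\|u-u_h\|+\|y-y_h\|\le Ch$$

*for every $y_0\in L^2(\Omega)$. The constant depends on $y_0$ only through $\|y_0\|$.*

*Proof.* The periodic heat semigroup $e^{\epsilon\Delta}$ is convolution with a Gaussian. It commutes with $\mathcal A$ and preserves the constraint. From $J(u)\le J(e^{\epsilon\Delta}u)$ and $\|e^{\epsilon\Delta}y-y\|\le C\epsilon$ we obtain $\|u\|^2-\|e^{\epsilon\Delta}u\|^2\le C\epsilon$. Fatou's lemma gives $|u|_1+|y|_3\le C$.

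The control $v_h=\mathcal A_hFy$ has the discrete state $Fy\in C_h$. By (5.4), $\|v_h-u\|\le Ch$ and $|(u,v_h-u)|\le Ch^2$. Hence $J_h(v_h)\le J(u)+Ch^2$.

On the other hand, (5.2) and (5.3) give $J(u)\le J(\mathcal ASy_h)\le J_h(u_h)+Ch^2$. By strong convexity,

$$\tfrac\alpha2\|v_h-u_h\|^2+\tfrac12\|Fy-y_h\|^2\le J_h(v_h)-J_h(u_h)\le Ch^2 ,$$

and the triangle inequality completes the proof. ∎

Now consider case (a) on $Q=(0,T)\times\Omega$, and write $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Let $y_0\in L^2(Q)$, and let $y_{in}\in Y$ satisfy $|\nabla y_{in}|\le\delta$. The problem is

$$\begin{gathered}\min J(u)=\tfrac12\|y-y_0\|_Q^2+\tfrac\alpha2\|u\|_Q^2\\\text{subject to }\ \partial_ty+\mathcal Ay=u,\quad y(0)=y_{in},\quad|\nabla y|\le\delta\text{ a.e. in }Q .\end{gathered}\tag{5.5}$$

Let $\tau=T/N$, $t_n=n\tau$ and $\bar\partial z^n=(z^n-z^{n-1})/\tau$. We identify a sequence $(z^n)$ with the function equal to $z^n$ on $(t_{n-1},t_n]$. The discrete problem minimizes the same expression, now called $J_h$, subject to

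$$\bar\partial y_h^n+\mathcal A_hy_h^n=u_h^n,\qquad y_h^n\in C_h\quad(1\le n\le N),\qquad y_h^0=Fy_{in}.\tag{5.6}$$

Both problems admit a state that is constant in time, and hence have unique solutions.

**Theorem 5.3.** *With $\gamma$ fixed as in Lemma 5.1, and without any coupling of $\tau$ and $h$, the solutions of (5.5) and (5.6) satisfy*

$$\|u-u_h\|_Q+\|y-y_h\|_Q\le C(\tau^{1/2}+h).$$

*Proof.* Write $Pz=\partial_tz+\mathcal Az$. We use the identities

$$\|Pz\|_Q^2=\|\partial_tz\|_Q^2+\|\mathcal Az\|_Q^2+|z(T)|_1^2-|z(0)|_1^2,\tag{5.7}$$

$$\|\bar\partial z+\mathcal Az\|_Q^2=\|\bar\partial z\|_Q^2+\|\mathcal Az\|_Q^2+\tau\|\nabla\bar\partial z\|_Q^2+|z^N|_1^2-|z^0|_1^2 .\tag{5.8}$$

The second also holds in $X_h$ with $\mathcal A_h$. By (5.7) and convexity, the piecewise linear interpolant $\hat z$ of a sequence satisfies

$$\|P\hat z\|_Q^2\le\|\bar\partial z\|_Q^2+\|\mathcal Az\|_Q^2+|z^N|_1^2-|z^0|_1^2+\tau|z^0|_2^2 .\tag{5.9}$$

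*Step 1: Regularity.* Let $u_\epsilon(t)=0$ for $t<\epsilon$ and $u_\epsilon(t)=e^{\epsilon\Delta}u(t-\epsilon)$ afterwards. Its state $y_\epsilon$ equals $e^{t\Delta}y_{in}$ and $e^{\epsilon\Delta}y(t-\epsilon)$ respectively. It is therefore feasible, and $\|y_\epsilon-y\|_Q\le C\epsilon$ by (5.7).

Optimality gives $\|u\|_Q^2-\|e^{\epsilon\Delta}u\|_Q^2\le C\epsilon$, whence $u\in L^2(0,T;V)$. The standard energy estimate now yields

$$\int_0^T\big(|\partial_ty|_1^2+|y|_3^2\big)\,dt\le C .\tag{5.10}$$

The same bound holds for $y_\epsilon$, uniformly in $\epsilon$.

*Step 2: A competitor that is discrete in time.* Put $z^n=y_\tau(t_n)$, so that $z^0=y_{in}$ and $z^n=e^{\tau\Delta}y(t_{n-1})$ for $n\ge1$. For $t\in(t_{n-1},t_n)$,

$$|z^n|_3\le|y(t)|_3+\tau^{-1}|y(t)-y(t_{n-1})|_1 .$$

Hence (5.10) implies

$$\tau\sum_{n=1}^N\big(|\bar\partial z^n|_1^2+|z^n|_3^2\big)\le C,\qquad\|z-y\|_Q+\|\hat z-y\|_Q\le C\tau .\tag{5.11}$$

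By (5.10), $t\mapsto|y_\tau(t)|_2^2$ has uniformly bounded variation, so $\|\mathcal Az\|_Q^2\le\|\mathcal Ay_\tau\|_Q^2+C\tau$. Also $\|\bar\partial z\|_Q\le\|\partial_ty_\tau\|_Q$. For $v=\bar\partial z+\mathcal Az$, comparison of (5.7) and (5.8) gives

$$\|v\|_Q^2\le\|u_\tau\|_Q^2+C\tau\le\|u\|_Q^2+C\tau .$$

The state $\hat z$ is feasible, and $J(P\hat z)\le J(u)+C\tau$ by (5.9). Strong convexity gives $\|P\hat z-u\|_Q^2\le C\tau$. Moreover,

$$\|P\hat z-v\|_Q^2\le\tau\sum_{n=1}^N|z^n-z^{n-1}|_2^2\le C\tau .$$

Here we used $y_{in}\in Y$ for $n=1$, and $|w|_2^2\le|w|_1|w|_3$ with (5.11) for $n\ge2$. Thus $\|v-u\|_Q^2\le C\tau$.

*Step 3: The upper bound.* The sequence $Fz^n$ is admissible in (5.6), with control $v_h=F\bar\partial z+\mathcal A_hFz$. By (5.4) and (5.11), $\|v_h-v\|_Q\le Ch$, while $\|Fz-z\|_Q$ and $|\int_Qv(v_h-v)|$ are at most $Ch^2$. Therefore

$$\|v_h-u\|_Q^2+\|Fz-y\|_Q^2\le C(\tau+h^2),\qquad J_h(v_h)\le J(u)+C(\tau+h^2).\tag{5.12}$$

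In particular $u_h$ is bounded in $L^2(Q)$, and by (5.8) so are $\bar\partial y_h$ and $\mathcal A_hy_h$.

*Step 4: The lower bound.* Put $w^n=Sy_h^n$. Then $w^0=Sy_{in}$, and $|\nabla w^n|\le\delta$ by (5.2). For $\phi=Fy_{in}-y_{in}$ and for $\phi=Sy_{in}-y_{in}$ we have

$$|y_{in}+\phi|_1^2-|y_{in}|_1^2=2(\mathcal Ay_{in},\phi)+|\phi|_1^2=O(h^2).$$

Since $S$ is a contraction in every $|\cdot|_s$, (5.3), (5.8) and (5.9) give

$$\|P\hat w\|_Q^2\le\|u_h\|_Q^2+C(\tau+h^2),\qquad\|\hat w-y_h\|_Q\le C(\tau+h^2).$$

To restore the initial value, join $y_{in}$ to $Sy_{in}$ linearly during $[0,h^2]$ and continue with $\hat w(t-h^2)$. This state is feasible for (5.5) and differs from $\hat w$ by $O(h^2)$ in $L^2(Q)$. Its control is bounded in $L^2(\Omega)$ during $[0,h^2]$. Consequently $J(u)\le J_h(u_h)+C(\tau+h^2)$.

Together with (5.12) this gives $J_h(v_h)-J_h(u_h)\le C(\tau+h^2)$. Strong convexity and (5.12) complete the proof. ∎

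## 6 An example showing optimality of the order

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain or a cube, let $m=1$, $\mathcal A=-\Delta$ and $D=\nabla$, and let $\alpha,\delta>0$. There is $y_0\in C_c^\infty(\Omega)$ for which the solution of (2.1) satisfies (H) and has the following properties.*

1. *The control $u$ lies in $H_0^1(\Omega)\cap L^\infty(\Omega)$ but has no continuous representative.*
2. *Fix $\kappa>0$ and $k\ge0$. Suppose that every element of a mesh has diameter at most $h$ and contains a ball of radius $\kappa h$. For small $h$, every piecewise polynomial $v_h$ of degree at most $k$ satisfies*
$$\|u-v_h\|\ge c\,h|\log h|^{-3/2}.$$
3. *Let $\mathcal U$ be the set of optimal controls for all rotations of $y_0$ about a suitable point, followed by translations in a fixed small ball. For large $n$, every subspace $X\subset L^2(\Omega)$ of dimension $n$ satisfies*
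$$\sup_{v\in\mathcal U}\operatorname{dist}(v,X)\ge c\,n^{-1/3}(\log n)^{-7}.$$

On quasi-uniform meshes of the cube, Theorem 5.2 attains $Cn^{-1/3}$ uniformly on $\mathcal U$, with $n=\dim X_h$.

In this section $t$ is the first space coordinate. We write $x=(t,x')$, $r=|x'|$ and $\Delta'=\partial_r^2+r^{-1}\partial_r$. Fix an even $\theta\in C^\infty(\mathbb R)$ that is nonincreasing for $t\ge0$, equals one on $[-\frac12,\frac12]$, is positive on $(-1,1)$ and vanishes elsewhere. For $0<\sigma\le\frac14$ put

$$\vartheta=\sigma\theta,\qquad\lambda=1/\vartheta,\qquad\rho=e^{-\lambda},\qquad\Theta(t,r)=1+\vartheta(t)\log r,$$

with $\rho=0$ for $|t|\ge1$. The active set will be a scaled copy of the needle

$$\mathcal N=\{|t|\le1,\ r\le\rho(t)\}.$$

Note that $\Theta=0$ on its lateral surface $\Gamma=\{|t|<1,\ r=\rho(t)\}$.

**Lemma 6.2.** *Let $\beta>0$ and $\mathcal L=\Delta^2+\beta$. There are $\sigma$, a radius $r_0\in(\rho(0),\frac12]$ and a function $W\in W^{2,\infty}(\mathcal Q)$ on $\mathcal Q=\{|t|\le2,\ r\le r_0\}$ with the following properties.*

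- *(a) $W$ and $\nabla W$ vanish on $\mathcal N$, $\partial_tW>0$ where $r>\rho(t)$, and $|\nabla W|^2\le C\partial_tW$.*
- *(b) $\Delta W\in H^1$, and $\Delta W=t\Theta+O(r)$ where $r>\rho(t)$.*
- *(c) Inside $\mathcal Q$, $\mathcal LW=f-\partial_t\nu$ with $f$ smooth and $\nu\ge0$ a finite measure on $\mathcal N$. Moreover, $\Delta^2W$ is a measure whose variation on any ball of radius $s$ is at most $Cs$.*

*Proof. Step 1: Construction.* Let $\mathcal D=\{|t|\le2,\ \rho(t)/2<r\le\frac12\}$. We say that a smooth function $\phi(t,r)$ on $\mathcal D$ belongs to $\mathcal O^p$ if

$$|\partial_t^i(r\partial_r)^l\phi|\le C_{i,l,\epsilon}\,r^{p-\epsilon}\qquad\text{for all } i,l\ge0,\ \epsilon>0 .$$

All constants in this proof are independent of $\sigma$. From $|\lambda^{(i)}|\le C\lambda^{i+1}$ we get $|\partial_t^i\rho^2|\le C\lambda^{2i}\rho^2$. Thus $\rho^2\in\mathcal O^2$, while $\Theta\in\mathcal O^0$.

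Define $V_{-1}=t\Theta$ and

$$V_j(t,r)=\int_{\rho(t)}^rs\log(r/s)\,V_{j-1}(t,s)\,ds,\qquad j\ge0 .$$

Then $\Delta'V_{-1}=0$, $\Delta'V_j=V_{j-1}$, and $V_j$ vanishes to order $2j+3$ on $\Gamma$. By induction,

$$V_j=t\big(A_j(r^2,\rho^2)\,\Theta+B_j(r^2,\rho^2)\,\vartheta\big)$$

with homogeneous polynomials $A_j,B_j$ of degree $j+1$. Indeed, the formula $\Delta'(r^{2i}\Theta)=4i^2r^{2i-2}\Theta+4ir^{2i-2}\vartheta$ gives a particular solution of this form. Its Cauchy data on $\Gamma$ are removed by multiples of $t\rho^{2j+2}\vartheta$ and $t\rho^{2j+2}\Theta$. Hence $V_j\in\mathcal O^{2j+2}$.

Define differential operators in $t$ by $T_{-1}=0$, $T_0=1$ and

$$T_j=-2\partial_t^2T_{j-1}-(\partial_t^4+\beta)T_{j-2}.$$

Since $T_j$ has order at most $2j$, the function $W_j=T_jV_j\in\mathcal O^{2j+2}$ vanishes on $\Gamma$ with its first and second derivatives. It is odd in $t$. In $\mathcal L\sum_{j\le n}W_j$ the recursion cancels all terms except derivatives of $V_{n-1}$ and $V_n$ with respect to $t$, so this expression lies in $\mathcal O^{2n}$.

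We sum the series by Borel's method. Let $\chi$ be smooth, equal to one on $(-\infty,\frac23]$ and to zero on $[1,\infty)$. Choose $\epsilon_j\downarrow0$, independently of $\sigma$, so that

$$\big|\partial_t^i(r\partial_r)^l\big(\chi(r/\epsilon_j)W_j\big)\big|\le2^{-j}r^{2j}\qquad\text{for } i+l\le j .$$

Put $R=\sum_{j\ge1}\chi(r/\epsilon_j)W_j$ and $\widetilde W=W_0+R$. Then $\widetilde W-\sum_{j\le n}W_j\in\mathcal O^{2n+4}$ for every $n$. Thus $R\in\mathcal O^4$, and $\mathcal L\widetilde W\in\mathcal O^p$ for every $p$.

The function $\chi(r/\rho)$, read as zero where $\rho=0$, lies in $\mathcal O^0$. Let $f=(1-\chi(r/\rho))\mathcal L\widetilde W$ on $\mathcal D$, and $f=0$ for $r\le\rho/2$. All Cartesian derivatives of $f$ are $O(r^p)$ for every $p$, so $f$ is smooth across the axis.

Finally let $W=\widetilde W$ for $r>\rho$ and $W=0$ otherwise. For $r>\rho$ we have $0\le\Theta\le1$ and

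$$W_0=tZ,\qquad Z=\int_\rho^rs\log(r/s)\,\Theta(t,s)\,ds,\qquad0\le Z_r\le r,\qquad|Z_{rr}|\le1 .$$

Together with $\partial_tW_0\in\mathcal O^2$ and $R\in\mathcal O^4$, this gives $W\in W^{2,\infty}$.

The function $U=\Delta W$ is bounded and is locally Lipschitz off the axis. For $r>\rho$,

$$U=t\Theta+U_1,\qquad U_1=\partial_t^2W_0+\Delta R\in\mathcal O^2 .$$

Thus $|\nabla U|\le C(\vartheta/r+|\log r|)$ there. Since $\int_\rho^1\vartheta^2r^{-1}dr=\vartheta$, we obtain $U\in H^1$. This proves (b).

*Step 2: Monotonicity.* From $Z_r\ge0$ and $Z_{rr}\le1$ we get $Z_r^2\le2Z$. Also

$$\partial_tW_0=Z+tZ_t,\qquad tZ_t=t\vartheta'\int_\rho^rs\log(r/s)\log s\,ds\ge0 .$$

To prove (a) it therefore suffices to show, for small $r_0$ and $\rho<r\le r_0$, that

$$|\partial_tR|\le\tfrac12\partial_tW_0,\qquad|\partial_rR|^2\le CZ .\tag{6.1}$$

Suppose first that $r\ge e\rho$. For $|t|<1$ we have

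$$\Theta(t,s)=\frac{\log(s/\rho)}{\log(s/\rho)+|\log s|},$$

and otherwise $\Theta=1$. Hence $\Theta(t,s)\ge c/|\log r|$ for $e^{-1/2}r\le s\le r$, and $Z\ge cr^2/|\log r|$. Now (6.1) follows from $R\in\mathcal O^4$.

Suppose next that $r=\rho e^\xi$ with $0<\xi<1$. We use $|\log s|\ge\lambda/2$ in the integral for $Z_t$, and the fact that $\lambda'=0$ for $|t|\le\frac12$. This gives

$$Z\ge c\,\vartheta\rho^2\xi^3,\qquad tZ_t\ge c\,\vartheta\rho^2|\lambda'|\xi^2 .$$

Let $\hat R(t,\xi)=R(t,\rho(t)e^\xi)$. Both $\hat R$ and $\partial_t\hat R$ vanish to third order at $\xi=0$, and their third derivatives in $\xi$ are $O(\rho^3)$. Since $\partial_tR=\partial_t\hat R+\lambda'\partial_\xi\hat R$ and $r\partial_rR=\partial_\xi\hat R$,

$$|\partial_tR|\le C\rho^3\big(\xi^3+|\lambda'|\xi^2\big)\le C\rho|\log\rho|\,\partial_tW_0,\qquad|\partial_rR|^2\le C\rho^4\xi^4\le CZ .$$

This proves (6.1) with $r_0$ independent of $\sigma$. We take $\sigma$ so small that $\rho(0)<r_0$.

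*Step 3: The multiplier.* Let $\omega\in S^1$ be the angular variable. For test functions $\phi$ vanishing near the axis, Green's formula gives

$$\langle\mathcal LW-f,\phi\rangle=-\int_{\mathcal N}f\phi\,dx+\int_{-1}^1\!\int_{S^1}q(t)\,\phi(t,\rho\omega)\,d\omega\,dt,\tag{6.2}$$

where

$$q=(1+\rho'^2)\big(t\vartheta+(r\partial_rU_1)(t,\rho)\big).$$

The cutoffs $\chi(\epsilon|\log r|)$ tend to one in $H^1$. Since $U\in H^1$ and $q$ is bounded, (6.2) holds for all test functions. This proves the last assertion of (c).

Let $\Phi=\sup|f|+\int_0^tf(s,r)\,ds$. It is even in $t$ and nonnegative on $\mathcal N$. By the divergence theorem, the right side of (6.2) equals

$$\int_{\mathcal N}\Phi\,\partial_t\phi\,dx+\int_{-1}^1\!\int_{S^1}\tilde q(t)\,\phi(t,\rho\omega)\,d\omega\,dt,\qquad\tilde q=q+\Phi(t,\rho)\rho\rho' .$$

The function $\tilde q$ is odd. Both $(r\partial_rU_1)(t,\rho)$ and $\rho\rho'$ are $O(|t|\rho)$. For $|t|\le\frac12$ this uses that $U_1$ is odd and $\rho$ is constant. Thus $\tilde q\ge t(\vartheta-C\rho)\ge0$ for $t\ge0$, if $\sigma$ is small. The second integral therefore equals

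$$\int_0^1\!\int_{S^1}\tilde q(t)\int_{-t}^t\partial_1\phi(s,\rho(t)\omega)\,ds\,d\omega\,dt$$

with a nonnegative weight. The segments of integration lie in $\mathcal N$, because $\rho$ is nonincreasing in $|t|$. Hence the right side of (6.2) is $\int\partial_t\phi\,d\nu$ for a finite measure $\nu\ge0$ on $\mathcal N$. ∎

*Proof of Theorem 6.1.* Choose coordinates and $\ell>0$ with $\bar B_{11\ell}(0)\subset\Omega$. Apply Lemma 6.2 with $\beta=\ell^4/\alpha$.

*Construction of the target.* Let $b\in C^\infty(\mathbb R)$ vanish on $[-1,1]$ and satisfy $b'>0$ elsewhere. Put $w=t-\epsilon(W+b(t))$. For small $\epsilon>0$, (a) gives

$$|\nabla w|^2\le1-\epsilon(\partial_tW+b').$$

Thus $\nabla w=e_1$ on $\mathcal N$ and $|\nabla w|<1$ on $\mathcal Q\setminus\mathcal N$. By (c) and elliptic regularity, $w$ is smooth off $\mathcal N$ in the interior of $\mathcal Q$.

We extend $w$ to $\mathbb R^3$. Take a smooth cutoff $0\le\eta\le1$, supported in the interior of $\mathcal Q$ and equal to one on an open set $O\supset\mathcal N$. Every segment joining two points of $\mathcal Q\setminus O$ spends a fixed fraction of its length at a fixed positive distance from $\mathcal N$. Hence $w|_{\mathcal Q\setminus O}$ is $L$-Lipschitz for some $L\in[\frac12,1)$.

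Extend this restriction to an $L$-Lipschitz function on $\mathbb R^3$ and truncate it between $\pm\frac12(9-|x|)_+$, which leaves the values on $\mathcal Q\setminus O$ unchanged. Let $w_*$ be a mollification of the result. If the mollification radius is small, then $\bar w=\eta w+(1-\eta)w_*$ is supported in $B_{10}(0)$, equals $w$ near $\mathcal N$, and is smooth with $|\nabla\bar w|<1$ off $\mathcal N$.

Set $y(x)=\delta\ell\,\bar w(x/\ell)$ and $u=-\Delta y$. By (c),

$$\alpha\Delta^2y+y=y_0+\partial_1\mu$$

for some $y_0\in C_c^\infty(B_{10\ell}(0))$ and a measure $\mu\ge0$ on $\ell\mathcal N$. Thus $\Lambda(z)=\int\partial_1z\,d\mu$ for smooth $z$. Since $\partial_1y=\delta$ on $\ell\mathcal N$, mollification gives

$$\Lambda(z)\le\delta\mu(\Omega)=\Lambda(y)$$

for every feasible $z\in Y$. So $u$ is optimal, and (H) holds. Near the needle,

$$u(\ell x)=\epsilon\delta\ell^{-1}\big(\Delta W(x)+b''(t)\big).$$

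*Assertion 1.* Lemma 6.2 gives $u\in H_0^1\cap L^\infty$. The function $\Delta W$ vanishes in the interior of $\mathcal N$, which accumulates at the tip $(1,0)$. By (b), it tends to $1$ as the tip is approached from $t>1$. Hence $u$ has no continuous representative.

*Assertion 2.* After rescaling it suffices to approximate $\Delta W+b''$. Put $K=|\log h|$. Since $\vartheta$ is Lipschitz, the interval

$$\{t\in(\tfrac12,1):\ 1/(4K)\le\vartheta(t)\le1/(2K)\}$$

has length at least $c/K$. Choose at least $c/(hK)$ points $t_i$ in it, spaced $2h$ apart. The points $(t_i,0)$ lie in distinct elements. Each of these elements contains a ball $B_i$ of radius $\kappa h/4$ on which $\kappa h/2\le r\le h$ and $|t-t_i|\le h$.

For small $h$ we have $\Theta>0$ on $B_i$, so (b) gives

$$\Delta W+b''=t_i\vartheta(t_i)\log r+\text{const}+O(hK)\qquad\text{on } B_i .$$

By scaling and compactness, the distance in $L^2(B_i)$ from $\log r$ to the polynomials of degree at most $k$ is at least $ch^{3/2}$. Each $B_i$ therefore contributes at least $ch^3K^{-2}$ to the squared error. Summation gives $ch^2K^{-3}$.

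*Assertion 3.* Extend all functions by zero, and let $\Pi_R$ be the projection of $L^2(\mathbb R^3)$ onto the frequencies $|\xi|>R$. Since $u\in H^1$, piecewise linear functions on a uniform mesh approximate $u-\Pi_Ru$ with error $Ch^2R$. Assertion 2 with $h=R^{-1}(\log R)^{-2}$ gives, for large $R$,

$$\|\Pi_Ru\|_{L^2(\mathbb R^3)}^2\ge cR^{-2}(\log R)^{-7}.\tag{6.3}$$

We estimate spherical averages in the manner of Mattila [13]. By (c), the measure $\Delta u$ has variation at most $Cs$ on balls of radius $s$. Hence, for $s\ge2$,

$$\frac1{4\pi}\int_{S^2}|\hat u(s\omega)|^2d\omega=s^{-4}\iint\frac{\sin(s|x-\tilde x|)}{s|x-\tilde x|}\,d(\Delta u)(x)\,d(\Delta u)(\tilde x)\le Cs^{-5}\log s .\tag{6.4}$$

The verification of optimality above is invariant under rigid motions that keep the supports inside $\Omega$. Thus $\mathcal U$ consists of the functions $u_{O,p}(x)=u(O(x-p))$ with $O\in SO(3)$ and $|p|\le\ell$. Let $\mathbb E$ denote the mean over these parameters.

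Let $v_1,\dots,v_{n'}$, $n'\le n$, be an orthonormal basis of $\Pi_RX$. Extending the integration in $p$ to $\mathbb R^3$ and using Plancherel's theorem and (6.4), we obtain $\mathbb E\,|(u_{O,p},v_i)|^2\le CR^{-5}\log R$. With (6.3),

$$\mathbb E\operatorname{dist}(u_{O,p},X)^2\ge\mathbb E\operatorname{dist}(\Pi_Ru_{O,p},\Pi_RX)^2\ge cR^{-2}(\log R)^{-7}-CnR^{-5}\log R .$$

The choice $R=n^{1/3}(\log n)^3$ proves the assertion. ∎

**Remark 6.3.** The control in Theorem 6.1 is bounded, so it also solves the problem of [7] whenever the control bounds there are sufficiently wide. The lower bounds therefore apply to that problem as well. The upper bounds of Sections 4 and 5 do not cover active control bounds.
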